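\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\vt}{\vartheta}
\newcommand{\Q}{\mathcal Q}
\newcommand{\M}{\mathbb M}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\CP}{CP}

\begin{document}

\title{Limits to the calibration of objective Bayesian inference\\ for time-censored lifetimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With complete data from the Dhillon, Weibull or lognormal distribution, a single prior gives exact one-sided confidence limits for the reliability at every mission time. We show that under independent time censoring this property fails, even to second order, in every regular model with an analytic hazard and at least two parameters. Near any given parameter value, and for an open dense set of censoring distributions, the largest coverage error is asymptotically at least a positive multiple of $n^{-1/2}$. The constant is the same for all regular priors. The prior may depend on the censoring distribution, and also on the data through a uniformly smooth bounded factor. We also prove that no fixed regular prior is probability matching under all censoring distributions, even for one scalar parameter. For log-location-scale models we find the smallest possible worst-case coefficient of $n^{-1/2}$ in closed form. For the Dhillon distribution we give a prior that attains it in the limit of heavy Type~I censoring.
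\end{abstract}

\section{Introduction}

Maintenance and warranty decisions often rest on a lower limit for the probability that a component survives a given mission time. The limit is usually computed from a parametric model. One example is the model of Dhillon \cite{dhillon}, a parametrization of the log-logistic law with hazard
\[
h(t)=\frac{\beta\theta t^{\beta-1}}{1+\theta t^\beta},\qquad \beta,\theta>0 .
\]
Ramos et al.\ \cite{ramos} proposed $1/(\beta\theta)$ as an overall objective prior for this model and assessed it by the frequentist coverage of its credible intervals in complete samples. They suggested extending the analysis to censored data, long-term survivors and competing risks. This raises a general question: which lifetime models have an objective prior that remains calibrated under censoring?

For complete or Type~II censored samples, every log-location-scale model has one. The right Haar prior, which is $1/(\beta^2\theta)$ for the Dhillon law, gives exact one-sided limits for all percentiles, and hence for the reliability at all mission times \cite{lawless,diciccio,tian}. Field data, however, are mostly censored by time. A one-sided credible limit then has a coverage error that is typically of order $n^{-1/2}$, and a prior that removes this term is called probability matching \cite{welch,peers,dattamukerjee}.

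De Santis et al.\ \cite{desantis} studied Jeffreys priors that account for censoring. Sweeting \cite{sweeting01} examined the conflict between matching and the likelihood principle for a scalar parameter. Tian et al.\ \cite{tian} constructed censoring-dependent priors for log-location-scale models and compared their coverage by simulation. For one parameter of interest, data-dependent priors can achieve matching \cite{sweeting05}, and second-order inference need not use a model for the censoring \cite{pierce}. It is also known that the matching equations of several parameters can be incompatible \cite{peers,datta96}, and that one prior cannot serve all smooth functions of a vector parameter \cite{fraser}. None of this rules out an overall prior, in the spirit of \cite{bbs}, that is matching for the whole survival curve. Such priors exist without censoring, and one could hope to recover them by choosing the model or the prior more carefully.

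We prove that this is impossible. The results hold for independent right censoring, for every model that satisfies the analyticity and regularity conditions (A1)--(A3) below, and for the priors defined in Section~\ref{sec:bayes}. Suppose that the model has $d\ge2$ parameters, and fix a parameter value.
\begin{enumerate}
\item For an open dense set of censoring distributions, and almost every choice of $d+1$ mission times, no prior is matching for all $d+1$ reliabilities (Theorem~\ref{thm:overall}). The lower bound on the error does not depend on the prior. It allows the prior to use the censoring distribution and, through a uniformly smooth bounded factor, the data.
\item Given a fixed prior and a single parameter of interest with nonzero gradient, matching fails for an open dense set of censoring distributions (Theorem~\ref{thm:free}).
\item In log-location-scale models the smallest worst-case coefficient of $n^{-1/2}$ over all mission times is explicit (Theorem~\ref{thm:ls}). It is positive at almost every parameter value for \emph{every} censoring distribution with compact support in $(0,\infty)$.
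\end{enumerate}
The first two statements are false for $d=1$. The matching equation that we start from is classical. What is new is the proof that it has no solution of the required kind in any of these models. The main step is a convexity identity for the cumulative hazard.

Section~\ref{sec:back} gives the assumptions and two properties of hazard families, and Section~\ref{sec:info} treats the Fisher information under censoring. The general theorems are proved in Section~\ref{sec:bayes}. Section~\ref{sec:dhillon} deals with the Dhillon distribution and other log-location-scale models, and Section~\ref{sec:concl} concludes. The coverage expansion is proved in Appendix~\ref{app:cov}.

\section{Background and properties}\label{sec:back}

Let the lifetime $T$ have hazard $h(t;\vt)$, where $\vt$ ranges over an open set $\Theta\subset\R^d$. Write
\[
H(t)=\int_0^t h,\qquad R=e^{-H},\qquad F=1-R,\qquad f=hR .
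\]
We allow $H(\infty)<\infty$, that is, a fraction of long-term survivors. The symbols $\nabla$, $\partial_l$ and $\dv$ always refer to $\vt$, and $eg$ is the derivative of a function $g$ along a vector field $e$ on $\Theta$. We assume the following throughout.
\begin{enumerate}
\item[(A1)] The hazard is positive and real-analytic on $(0,\infty)\times\Theta$. For each $\vt$, the $d$ functions $\partial_l\log h(\cdot;\vt)$ are linearly independent.
\item[(A2)] For every $c<\infty$ and every compact $B\subset\Theta$,
\[
\int_0^c\sup_{\vt\in B}\,h\,\bigl(1+|\nabla\log h|^3+|\nabla^2\log h|^{3/2}\bigr)\,dt<\infty .
\]
\item[(A3)] If $\vt_m,\vt\in\Theta$ and $F(\cdot;\vt_m)\to F(\cdot;\vt)$ uniformly on some interval $(0,c]$, then $\vt_m\to\vt$.
\end{enumerate}
By (A2), $H$ can be differentiated twice in $\vt$ under the integral sign. Hence $H$, $\nabla H$ and $\nabla^2H$ are analytic in $t$. Define
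\[
k(t;\vt)=\sqrt{f(t;\vt)}\;\nabla\log h(t;\vt).
\]
By (A1), the components of $k$ are linearly independent on every time interval, and so are those of $\nabla H$.

\begin{lemma}\label{lem:convex}
Let $\vt(r)$ be a smooth curve with $\dot\vt(0)\ne0$, where dots denote derivatives in $r$. Suppose that, for every $t>0$, the derivative of $k(t;\vt(r))^\top\dot\vt(r)$ vanishes at $r=0$. Then at $r=0$, for every $s>0$,
\[
\ddot H(s)=\frac12\int_0^s\frac{\dot h(t)^2}{h(t)}\,dt+\frac14\,\dot H(s)^2>0 .
\]
\end{lemma}

\begin{proof}
We have $k^\top\dot\vt=\dot h\,h^{-1/2}e^{-H/2}$, so the hypothesis reads $\ddot h=\dot h^2/(2h)+\dot h\dot H/2$. Integrate over $(0,s)$, using $\partial_t\dot H=\dot h$ and $\dot H(0)=0$. The inequality is strict because $\dot h$ vanishes on no interval.
\end{proof}

\begin{lemma}\label{lem:frame}
Let $e_1,\dots,e_d$ be smooth vector fields that form a basis near $\vt_0$, and let $0<\tau<\infty$. If the functions $\ell_i(t;\vt)=k(t;\vt)^\top e_i(\vt)$ satisfy $\nabla\ell_i(t;\vt_0)=0$ for all $i$ and all $t\in(0,\tau)$, then $d=1$.
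\end{lemma}

\begin{proof}
Put $m=h^{1/2}e^{H/2}$, so that $\nabla h=mk$ and $e_ih=m\ell_i$. From now on we evaluate at $\vt_0$. Let $\mathcal K\subset L^2(0,\tau)$ be the $d$-dimensional span of the components of $k$, and put $M_\ell(t)=\int_0^t m\ell$ for $\ell\in\mathcal K$. Then $e_jH=M_{\ell_j}$, and the hypothesis gives
\[
e_je_ih=\ell_i\,e_jm=\tfrac12\,m\ell_i\bigl(m\ell_j/h+M_{\ell_j}\bigr).
\]
Thus $[e_j,e_i]h=\frac12m(\ell_iM_{\ell_j}-\ell_jM_{\ell_i})$. The left side also equals $m\,k^\top[e_j,e_i]$. It follows that $\mathcal K$ is closed under the bilinear operation
\[
\{g,\ell\}=gM_\ell-\ell M_g .
\]

Let $\|\cdot\|_\varepsilon$ be the norm of $L^2(0,\varepsilon)$, which is a norm on $\mathcal K$ for $0<\varepsilon\le\tau$. Since $\|m\|_\varepsilon^2=e^{H(\varepsilon)}-1$, the Cauchy--Schwarz inequality gives
\[
\|\{g,\ell\}\|_\varepsilon\le2\,(e^{H(\varepsilon)}-1)^{1/2}\,\|g\|_\varepsilon\|\ell\|_\varepsilon .
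\]
Let $g_\varepsilon$ minimize $\|g\|_\varepsilon$ over $g\in\mathcal K$ with $\|g\|_\tau=1$. Because $\{g_\varepsilon,\ell\}\in\mathcal K$, minimality gives $\|g_\varepsilon\|_\varepsilon\|\{g_\varepsilon,\ell\}\|_\tau\le\|\{g_\varepsilon,\ell\}\|_\varepsilon$. Hence $\|\{g_\varepsilon,\ell\}\|_\tau\to0$ as $\varepsilon\to0$, for every $\ell$.

A limit point $g$ of the $g_\varepsilon$ is therefore nonzero and satisfies $\{g,\ell\}=0$ for all $\ell\in\mathcal K$. Equivalently, $M_g'M_\ell=M_\ell'M_g$, so $M_\ell/M_g$ is constant on some interval. By analyticity $\ell$ is a multiple of $g$, and so $d=1$.
\end{proof}

\section{Fisher information under censoring}\label{sec:info}

Fix an arbitrary finite horizon $\tau$. Let $\Q$ be the set of probability distributions on $(0,\tau]$ with the total variation distance, and let $\Q_{2d}$ consist of those supported on at most $2d$ points. The lifetimes $T_1,\dots,T_n$ form a random sample, and the censoring times $C_1,\dots,C_n$ form an independent random sample from $Q\in\Q$. A point mass $Q$ gives ordinary Type~I censoring.

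The data $D$ consist of $X_i=\min(T_i,C_i)$ and $\delta_i=1\{T_i\le C_i\}$, and the likelihood is
\[
L(\vt\mid D)=\prod_{i=1}^n h(X_i;\vt)^{\delta_i}e^{-H(X_i;\vt)} .
\]
With $w(t)=Q([t,\tau])$, the information per unit has the standard hazard representation (see \cite{efron})
\begin{equation}\label{eq:info}
I_Q(\vt)=\int_0^\tau w(t)\,k(t;\vt)k(t;\vt)^\top dt .
\end{equation}
This matrix is linear in $Q$, positive definite by (A1), and continuously differentiable by (A2).

Call $t_1,\dots,t_d\in(0,\tau)$ \emph{nodes} at $\vt_0$ if the vectors $k(t_i;\vt_0)$ are linearly independent. Their \emph{dual fields} $e_1,\dots,e_d$ are defined near $\vt_0$ by $k(t_i)^\top e_j=1\{i=j\}$. For $x_1,\dots,x_d>0$, define the \emph{point information}
\begin{equation}\label{eq:point}
I=\sum_{i=1}^d x_i^{-1}k(t_i)k(t_i)^\top,\qquad\text{so that}\qquad I^{-1}=\sum_{i=1}^d x_ie_ie_i^\top .
\end{equation}
These matrices correspond formally to observing the hazard at $d$ instants only. The next lemma transfers identities to them from actual censoring schemes.

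\begin{lemma}\label{lem:reduce}
Fix $\vt_0$. Let $\mathcal P$ be a homogeneous rational function of the entries of $(I,\partial_1I,\dots,\partial_dI)$ at $\vt_0$, whose denominator is nonzero when $I$ is positive definite.
\begin{enumerate}
\item[(i)] If $\mathcal P$ vanishes at $I_Q$ for all $Q\in\Q_{2d}$, then it vanishes at every point information.
\item[(ii)] If $\mathcal P$ is nonzero at $I_{Q_1}$ for some $Q_1\in\Q$, then it is nonzero at $I_Q$ for an open dense set of $Q\in\Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider measures on the $2d$ points $t_i$ and $t_i+\varepsilon$, with $\varepsilon$ small. By homogeneity, the numerator of $\mathcal P$ vanishes for all positive masses. It is a polynomial in the masses, so it vanishes for all real masses. Put mass $(\varepsilon x_i)^{-1}$ at $t_i+\varepsilon$ and the opposite mass at $t_i$. Then \eqref{eq:info} becomes $\sum_i(\varepsilon x_i)^{-1}\int_{t_i}^{t_i+\varepsilon}kk^\top dt$. As $\varepsilon\to0$, this converges to \eqref{eq:point} together with its first derivatives in $\vt$.

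(ii) Openness follows from continuity. For any $Q_0$, the value of $\mathcal P$ at $(1-\varepsilon)Q_0+\varepsilon Q_1$ is a rational function of $\varepsilon$ that is nonzero at $\varepsilon=1$. It has finitely many zeros, which proves density.
\end{proof}

\section{Bayesian inference}\label{sec:bayes}

We call a prior density $\pi$ \emph{regular} if it is positive and continuously differentiable, and if for every $c>0$ some interval-censored sample with inspection times in $(0,c]$ gives a proper posterior. The last condition means that
\begin{equation}\label{eq:regular}
\int_\Theta\pi(\vt)\prod_{l=1}^NP_\vt(T\in A_l)\,d\vt<\infty
\end{equation}
for some nonempty intervals $A_l=(a_l,b_l]$ with $0\le a_l\le c$ and $b_l\in(0,c]\cup\{\infty\}$. A proper prior satisfies it with $N=0$.

An \emph{adaptive prior} has the form $\pi(\vt)\exp\{r_n(\vt;D)\}$. Here $\pi$ is regular, and $r_n$ is any measurable function that is twice continuously differentiable in $\vt$, with $r_n$, $\nabla r_n$ and $\nabla^2r_n$ bounded uniformly in $(n,\vt,D)$. A regular prior is the case $r_n=0$.

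Let $\psi(\vt)$ be a twice continuously differentiable parameter of interest. Let $q_\alpha(D)$ be its posterior $\alpha$-quantile, $0<\alpha<1$, defined arbitrarily when the posterior is improper. Its coverage probability is
\[
\CP_n(\psi,\vt)=P_\vt\{\psi(\vt)\le q_\alpha(D)\}.
\]
For $\psi=H(s)$, this is the coverage of the lower credible limit for the reliability $R(s)$. Where $\nabla\psi\ne0$, put $I=I_Q$ and
\[
u=I^{-1}\nabla\psi,\qquad \sigma=(u^\top\nabla\psi)^{1/2},\qquad \eta_\psi=\frac u\sigma,\qquad b_\psi=\frac{\dv(\pi\eta_\psi)}{\pi}.
\]
The equation $b_\psi=0$ is the matching equation of Peers \cite{peers}; see also \cite{stein,dattamukerjee}. Let $\phi$ be the standard normal density and $z_\alpha$ the standard normal $\alpha$-quantile. We use the following averaged form of the classical expansion, which is proved in Appendix~\ref{app:cov}.

\begin{proposition}\label{prop:cov}
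Let $\chi$ be smooth with compact support in $\{\nabla\psi\ne0\}$. For every $Q\in\Q$ and every adaptive prior,
\[
\sqrt n\int\chi\pi\,\{\CP_n(\psi,\vt)-\alpha\}\,d\vt
=\phi(z_\alpha)\int\chi\pi\,\bigl(b_\psi+\lambda_n^\top\eta_\psi\bigr)\,d\vt+o(1),
\]
where $\lambda_n(\vt)=E_\vt[\nabla r_n(\vt;D)]$.
\end{proposition}

For a family $\Psi$ of parameters with nonzero gradients at $\vt_0$, define
\[
\kappa(\Psi)=\inf_{\lambda\in\R^d}\ \sup_{\psi\in\Psi}\ \bigl|\dv\eta_\psi(\vt_0)+\lambda^\top\eta_\psi(\vt_0)\bigr| .
\]
This quantity depends on $Q$ and $\vt_0$, but not on the prior.

\begin{corollary}\label{cor:bound}
For every adaptive prior and every neighbourhood $U$ of $\vt_0$,
\begin{equation}\label{eq:bound}
\liminf_{n\to\infty}\ \sqrt n\,\sup_{\psi\in\Psi}\,\sup_{\vt\in U}|\CP_n(\psi,\vt)-\alpha|\ \ge\ \phi(z_\alpha)\,\kappa(\Psi).
\end{equation}
For a regular prior and $\Psi=\{\psi\}$, the same holds with $|b_\psi(\vt_0)|$ in place of $\kappa(\Psi)$.
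\end{corollary}

\begin{proof}
Let $\kappa'<\kappa(\Psi)$, and let $\Lambda$ be a closed ball that contains all values of the $\nabla r_n$. Since $b_\psi=\dv\eta_\psi+\eta_\psi^\top\nabla\log\pi$, the open sets
\[
\{\lambda:|b_\psi(\vt_0)+\lambda^\top\eta_\psi(\vt_0)|>\kappa'\},\qquad\psi\in\Psi,
\]
cover $\Lambda$. Keep finitely many $\psi$ whose sets do so.

Take $\chi\ge0$ with $\int\chi\pi=1$, supported near $\vt_0$, and put $\bar\lambda_n=\int\chi\pi\lambda_n\in\Lambda$. As the support shrinks, the integral on the right in Proposition~\ref{prop:cov} differs from $b_\psi(\vt_0)+\bar\lambda_n^\top\eta_\psi(\vt_0)$ by an amount that tends to zero uniformly in $n$. For each $n$, the latter exceeds $\kappa'$ in absolute value for one of the retained $\psi$. This proves \eqref{eq:bound}. For a regular prior, use $\lambda_n=0$.
\end{proof}

We need two formulas for $b_\psi$. Expanding $\sigma b_\psi=\pi^{-1}\dv(\pi u)-u^\top\nabla\sigma^2/(2\sigma^2)$ gives
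\begin{equation}\label{eq:b}
\sigma b_\psi=u^\top\nabla\log\pi+\tr(I^{-1}\nabla^2\psi)-\sum_l\bigl(I^{-1}(\partial_lI)u\bigr)_l
-\frac{u^\top(\nabla^2\psi)u}{\sigma^2}+\frac{\sum_lu_l\,u^\top(\partial_lI)u}{2\sigma^2}.
\end{equation}
This is homogeneous of degree $-1$ in $(I,\partial_1I,\dots,\partial_dI)$, so Lemma~\ref{lem:reduce} applies to it.

For a point information, put $a_i=e_i\psi$ and $\rho_i=\pi^{-1}\dv(\pi e_i)$. Then $u=\sum_ix_ia_ie_i$ and $\sigma^2=\sum_ix_ia_i^2$, so that
\[
\pi^{-1}\dv(\pi u)=\sum_ix_i(a_i\rho_i+e_ia_i),\qquad
\tfrac12u^\top\nabla\sigma^2=\sum_{i,j}x_ix_ja_ia_j\,e_ia_j .
\]
Consequently,
\begin{equation}\label{eq:bpoint}
\sigma b_\psi=\sum_ix_ia_i\rho_i+\frac{\sum_{i<j}x_ix_jW_{ij}}{\sum_ix_ia_i^2},
\end{equation}
where $W_{ij}=a_j^2\,e_ia_i-a_ia_j(e_ia_j+e_ja_i)+a_i^2\,e_ja_j$.

\subsection{Overall priors}

In our main result the censoring distribution may be known, and the prior may be chosen for it.

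\begin{theorem}\label{thm:overall}
Assume (A1)--(A3), let $d\ge2$ and fix $\vt_0\in\Theta$. There is an open dense set $\Q^*\subset\Q$ with the following property. For every $Q\in\Q^*$ and Lebesgue-almost every $(s_0,\dots,s_d)\in(0,\infty)^{d+1}$, there is a constant $\kappa>0$ such that
\[
\liminf_{n\to\infty}\ \sqrt n\,\max_{0\le j\le d}\ \sup_{\vt\in U}\bigl|\CP_n(H(s_j),\vt)-\alpha\bigr|\ \ge\ \kappa\,\phi(z_\alpha)
\]
for every adaptive prior, every $\alpha\in(0,1)$ and every neighbourhood $U$ of $\vt_0$.
\end{theorem}

\begin{proof}
All quantities are evaluated at $\vt_0$. Put $v(s)=\nabla H(s)$, which vanishes only on a discrete set of times. We exclude those times. Let $V$ be the $d$-dimensional space of functions of $s$ spanned by the components of $v$. Let $E(s)$ be the value of \eqref{eq:b} for $\psi=H(s)$ and $\pi\equiv1$. Finally, let $\Delta(Q;s_0,\dots,s_d)$ be the determinant of the matrix with rows $(v(s_j)^\top,E(s_j))$.

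\emph{Step 1: it suffices to find one nonzero value of $\Delta$.} Suppose that there is one. By Lemma~\ref{lem:reduce}(ii), $\Delta$ is nonzero at the same mission times for all $Q$ in an open dense set $\Q^*$. For such $Q$, formula \eqref{eq:b} shows that $\Delta\prod_j\sigma^2(s_j)$ extends to an analytic function on $(0,\infty)^{d+1}$. Hence $\Delta\ne0$ for almost all mission times.

When $\Delta\neq0$, the vector $(E(s_j))_j$ lies outside the subspace $\{(v(s_j)^\top\lambda)_j:\lambda\in\R^d\}$. Since $\dv\eta_{H(s)}=E(s)/\sigma(s)$ and $\eta_{H(s)}=I^{-1}v(s)/\sigma(s)$, this says that $\kappa(\{H(s_0),\dots,H(s_d)\})>0$. Corollary~\ref{cor:bound} then gives the theorem.

We now assume that $\Delta$ vanishes identically and derive a contradiction.

\emph{Step 2: $W_{12}(s)=0$ for all nodes and all $s$.} By Lemma~\ref{lem:reduce}(i), $\Delta$ vanishes for every point information. As the components of $v$ are linearly independent, it follows that $E\in V$. The functions $a_i(s)=v(s)^\top e_i$ form a basis of $V$. By \eqref{eq:bpoint},
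\[
\frac{\sum_{i<j}x_ix_jW_{ij}(\cdot)}{\sum_ix_ia_i(\cdot)^2}\in V\qquad\text{for all }x_1,\dots,x_d>0 .
\]
Restrict $s$ to an interval on which $a_1\ne0$. Take $x_1=1$ and $x_2=x$, and let the other $x_i$ tend to zero. A finite-dimensional space of functions is closed under pointwise limits, so $W_{12}/(a_1^2+xa_2^2)\in V$ for every $x>0$.

Any $d+1$ distinct values $y_0,\dots,y_d$ of $x$ therefore give a relation
\[
\frac{W_{12}}{a_1^2}\ \sum_{j=0}^d\frac{c_j}{1+y_j(a_2/a_1)^2}=0
\]
in which not all $c_j$ are zero. The rational function $\sum_jc_j/(1+y_jz)$ of $z$ has finitely many zeros, and $a_2/a_1$ is analytic and nonconstant. So the sum vanishes only at isolated times. Thus $W_{12}=0$ on the interval, and by analyticity for all $s$.

\emph{Step 3: moving one node.} Fix nodes and a time $s$ with $a_1(s)\ne0$. Consider the vector field $\tilde\xi=a_2e_1-a_1e_2$, with the coefficients $a_1(s)$ and $a_2(s)$ held at their values at $\vt_0$. By the definition of $W_{12}$, we have $W_{12}(s)=\tilde\xi\tilde\xi H(s)$. Let $\xi=\tilde\xi(\vt_0)\ne0$, let $\gamma$ be the derivative of $\tilde\xi$ at $\vt_0$ in the direction $\xi$, and put
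\[
p(t)=\sum_{l,m}\xi_l\xi_m\,\partial_lk_m(t).
\]
Each $k(t_i)^\top\tilde\xi$ is constant in $\vt$. Differentiating these constants, and writing out $W_{12}(s)=0$, we obtain
\begin{align}
p(t_i)+k(t_i)^\top\gamma&=0,\qquad i=1,\dots,d,\label{eq:g1}\\
\xi^\top\nabla^2H(s)\,\xi+v(s)^\top\gamma&=0.\label{eq:g2}
\end{align}

Because $a_1(s)\ne0$, the vectors $v(s),k(t_2),\dots,k(t_d)$ are linearly independent. This has two consequences. First, $\xi$ is determined up to a scalar by its orthogonality to $v(s),k(t_3),\dots,k(t_d)$. Second, given $\xi$, the vector $\gamma$ is determined by \eqref{eq:g2} and by the equations \eqref{eq:g1} with $i\ge2$. Neither description involves $t_1$.

Now replace $t_1$ by a nearby time and repeat the construction, which Step 2 allows. The equations are unchanged by the scaling $(\xi,\gamma)\mapsto(c\xi,c^2\gamma)$, so after rescaling we obtain the same $\xi$ and the same $\gamma$. Equation \eqref{eq:g1} with $i=1$ then shows that $p(t)+k(t)^\top\gamma=0$ for all $t$ near $t_1$. By analyticity, this holds for all $t>0$.

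\emph{Step 4: contradiction.} Along the curve $\vt(r)=\vt_0+r\xi+r^2\gamma/2$, the derivative of $k(t)^\top\dot\vt$ at $r=0$ is $p(t)+k(t)^\top\gamma=0$. Lemma~\ref{lem:convex} gives $\ddot H(s)>0$, whereas \eqref{eq:g2} says that $\ddot H(s)=0$.
\end{proof}

The horizon $\tau$ is arbitrary, and $\Q^*$ contains distributions arbitrarily close to the point mass at $\tau$. When $H(\infty)=\infty$, the obstruction therefore appears under arbitrarily light censoring.

\subsection{Priors that ignore the censoring distribution}

One could instead fix a single parameter of interest and ask for a prior that does not depend on $Q$.

\begin{theorem}\label{thm:free}
Assume (A1)--(A3) and let $d\ge2$. Fix a regular prior $\pi$, a parameter $\psi$ and a point $\vt_0$ with $\nabla\psi(\vt_0)\ne0$. Then $b_\psi(\vt_0)\ne0$ for an open dense set of $Q\in\Q$. For each such $Q$, every $\alpha\in(0,1)$ and every neighbourhood $U$ of $\vt_0$,
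\[
\liminf_{n\to\infty}\ \sqrt n\,\sup_{\vt\in U}|\CP_n(\psi,\vt)-\alpha|>0 .
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduce} and Corollary~\ref{cor:bound}, it suffices to show that \eqref{eq:bpoint} cannot vanish at $\vt_0$ for every point information. Suppose that it does. After multiplication by $\sum_ix_ia_i^2$ it is a polynomial in $x_1,\dots,x_d$, in which the coefficient of $x_i^2$ is $a_i^3\rho_i$. So $a_i\rho_i=0$.

Since $\nabla\psi=\sum_ia_ik(t_i)$, Cramer's rule expresses $a_i$ as a ratio of determinants. The numerator is analytic in the nodes. It is not identically zero, because the vectors $k(t)$ span $\R^d$. By continuity in the nodes, we conclude that
\begin{equation}\label{eq:divfree}
\dv(\pi e_i)(\vt_0)=0\qquad\text{for all $i$ and all nodes.}
\end{equation}

Fix nodes and put $\ell_i(t)=k(t)^\top e_i$. If $t\in(0,\tau)$ and $\ell_j(t;\vt_0)\ne0$, we may replace the node $t_j$ by $t$. The new dual fields are
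\[
\frac{e_j}{\ell_j(t)}\qquad\text{and}\qquad e_i-\frac{\ell_i(t)}{\ell_j(t)}\,e_j\quad(i\ne j).
\]
Applying \eqref{eq:divfree} to the old and the new fields gives $e_j(1/\ell_j(t))=0$ and $e_j(\ell_i(t)/\ell_j(t))=0$ at $\vt_0$. Hence $e_j\ell_i(t)=0$ for all $i$. The zeros of $\ell_j(\cdot;\vt_0)$ are isolated, so this holds for all $t\in(0,\tau)$. As $j$ is arbitrary, Lemma~\ref{lem:frame} gives $d=1$, a contradiction.
\end{proof}

\subsection{Jeffreys prior}

The same argument shows that in none of these models is the Jeffreys prior $(\det I_Q)^{1/2}$ free of the censoring distribution.

\begin{proposition}\label{prop:jeff}
Assume (A1)--(A2) and let $d\ge2$. At no point $\vt_0$ is $\nabla\log\det I_Q(\vt_0)$ the same for all $Q\in\Q_{2d}$.
\end{proposition}

\begin{proof}
Otherwise, by Lemma~\ref{lem:reduce}(i), the gradient of $\log|\det(k(t_1),\dots,k(t_d))|$ at $\vt_0$ is the same for all nodes. Where it is nonzero, $\ell_i(t)=k(t)^\top e_i$ is a ratio of two such determinants. Hence $\nabla\ell_i(t;\vt_0)=0$ for all $t\in(0,\tau)$, which contradicts Lemma~\ref{lem:frame}.
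\end{proof}

\begin{remark}
All three results fail when $d=1$. In that case $I_Q^{1/2}$ solves the matching equation for every $\psi$ \cite{welch}. Moreover, the long-term survivor model $R(t)=\{1-\vt(1-e^{-t})\}^3$, $0<\vt<1$, has $k(t;\vt)^2=3e^{-t}/\vt$. Its Jeffreys prior is proportional to $\vt^{-1/2}$ for every $Q$.
\end{remark}

\section{The Dhillon distribution and other log-location-scale models}\label{sec:dhillon}

Let $F(t)=F_0(Z_t)$ with $Z_t=a+\beta\log t$, where $a\in\R$ and $\beta>0$. Here $F_0$ is a distribution function with density $f_0$ and hazard $h_0$. The Dhillon law has $a=\log\theta$ and logistic $F_0$, and its regularity is checked in Appendix~\ref{app:dh}.

For gradients $v$ and $v'$, write $\langle v,v'\rangle=v^\top I_Q^{-1}v'$ and $\|v\|^2=\langle v,v\rangle$. Let $\zeta(v)$ be the complex number whose real and imaginary parts are the two components of $I_Q^{-1/2}v$. With $S_c=\nabla\log h(c)$, define
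\begin{equation}\label{eq:K}
K(\vt)=\frac18\,\Bigl|\int\zeta\bigl(\nabla F(c)\bigr)\,\zeta(S_c)^2\,Q(dc)\Bigr| .
\end{equation}
A change of basis alters $\zeta$ by a rotation or a reflection, so it leaves $K$ unchanged.

\begin{theorem}\label{thm:ls}
Consider a log-location-scale model that satisfies (A1)--(A3), and any $Q\in\Q$ with support bounded away from zero. Let $\Psi=\{H(s):s>0\}$.
\begin{enumerate}
\item[(i)] At every $\vt_0$ we have $\kappa(\Psi)=K(\vt_0)$. Thus \eqref{eq:bound} holds with this constant for every adaptive prior, and some regular prior has $\sup_s|b_{H(s)}(\vt_0)|=K(\vt_0)$.
\item[(ii)] We have $K(\vt)>0$ for almost every $\vt$. Under Type~I censoring at time $c$,
\[
K(\vt)=\tfrac18\,\|\nabla F(c)\|\,\|S_c\|^2>0\qquad\text{for every }\vt .
\]
\item[(iii)] If $K(\vt_0)>0$, then for any regular prior $b_{H(s)}(\vt_0)$ vanishes at no more than three mission times $s$.
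\end{enumerate}
\end{theorem}

\begin{proof}
We work in the basis $e_1=\partial_a$, $e_2=a\partial_a+\beta\partial_\beta$, and represent the gradient of a function $g$ by $(e_1g,e_2g)^\top$. The right Haar density in these coordinates is $\pi_H=\beta^{-2}$, and $\dv(\pi_He_i)=0$ for $i=1,2$.

The gradient of $Z_t$ is $(1,Z_t)^\top$. Since $h(t)=\beta h_0(Z_t)/t$, the gradient of $\log h(t)$ is $S(Z_t)$, where
\[
S(y)=\Bigl(\frac{h_0'(y)}{h_0(y)},\ 1+y\,\frac{h_0'(y)}{h_0(y)}\Bigr)^\top\ne0 .
\]
Put $\Gamma(z)=\int_{-\infty}^zSS^\top f_0\,dy$. The information and its derivatives are
\[
I=\int\Gamma(Z_c)\,Q(dc),\qquad e_iI=\int\{e_iF(c)\}\,S_cS_c^\top\,Q(dc).
\]

The field $\eta=\eta_{H(s)}$ has components $(\eta_1,\eta_2)^\top=I^{-1}p/\|p\|$, where $p=(1,Z_s)^\top$. Also $\pi_H^{-1}\dv(\pi_H\eta)=e_1\eta_1+e_2\eta_2$. In this sum, the variation of $p$ contributes
\[
\sum_ip_i\,\frac{\partial\eta_i}{\partial p_2}=\frac{\partial\|p\|}{\partial p_2}-\eta_2=0 .
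\]
A variation $\dot I$ of $I$ changes $\eta$ by $-I^{-1}\dot I\eta+\frac12(\eta^\top\dot I\eta)\eta$. Therefore
\begin{equation}\label{eq:bls}
b_{H(s)}=\eta^\top\nabla\log\frac{\pi}{\pi_H}
+\int\Bigl[\tfrac12\,\{\eta^\top\nabla F(c)\}(\eta^\top S_c)^2-\langle\nabla F(c),S_c\rangle\,\eta^\top S_c\Bigr]Q(dc).
\end{equation}

Let $\omega$ be the argument of $\zeta(p)$, so that $\eta^\top v=\operatorname{Re}\{\zeta(v)e^{-\mathrm i\omega}\}$ for every $v$. As $s$ runs through $(0,\infty)$, the angle $\omega$ runs once through an open half circle. Expanding the cubic term of \eqref{eq:bls} gives
\begin{equation}\label{eq:harm}
b_{H(s)}=K\cos(3\omega-\omega_0)+c_1\cos\omega+c_2\sin\omega .
\end{equation}
The angle $\omega_0$ does not depend on $\pi$, while $(c_1,c_2)$ can be given any value by the choice of $\nabla\log\pi(\vt_0)$.

The right side of \eqref{eq:harm} changes sign under a half turn, so $\sup_s|b_{H(s)}|$ is its maximum over the whole circle. Its average over the three equally spaced angles at which $\cos(3\omega-\omega_0)=1$ is $K$. Hence the maximum is at least $K$, with equality when $c_1=c_2=0$. This proves (i). A nonzero trigonometric polynomial of degree three has at most six zeros on the circle, and here they come in opposite pairs. This proves (iii).

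For a point mass $Q$, statement (ii) follows from $S_c\ne0$ and $\nabla F(c)=f_0(Z_c)(1,Z_c)^\top\ne0$. For general $Q$, the expressions above define $K^2$ as a real-analytic function of $(a,\beta)$ on all of $\R^2$, because $\log c$ is bounded on the support of $Q$. At $\beta=0$ every $Z_c$ equals $a$, so $K$ takes the positive value that it has for a point mass. Its zero set therefore has measure zero.
\end{proof}

Life tests often end when only a small fraction of the units have failed. In this regime the best prior has a simple form.

\begin{proposition}\label{prop:dh}
Consider the Dhillon distribution under Type~I censoring at $c$, with the regular prior
\[
\pi(\beta,\theta)\propto F(c)^\mu\beta^{\nu-2}\theta^{-1},\qquad \mu\ge0,\ \nu>-1 .
\]
As $F(c)\to0$, we have $F(c)^{1/2}K\to1/4$ and
\[
F(c)^{1/2}\sup_s|b_{H(s)}|\ \longrightarrow\ \max_\omega\Bigl|\bigl(\mu-\tfrac12\bigr)\cos\omega+\bigl(\nu-\tfrac34\bigr)\sin\omega+\tfrac14\sin3\omega\Bigr| .
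\]
In particular, the limit $1/4$ is attained by
\[
\pi^*(\beta,\theta)\propto\frac1{\beta^{5/4}\,\theta}\Bigl(\frac{\theta c^\beta}{1+\theta c^\beta}\Bigr)^{1/2}.
\]
\end{proposition}

\begin{proof}
Put $z=Z_c$ and evaluate \eqref{eq:bls} in the basis $e_1,\ e_2-ze_1$. For the logistic law $h_0'/h_0=1-F_0$, so in this basis
\[
S(y)=\bigl(1-F_0(y),\ 1+(y-z)\{1-F_0(y)\}\bigr)^\top .
\]
For $z\le0$ we have $f_0(z-x)/F_0(z)\le2e^{-x}$, and this ratio tends to $e^{-x}$ as $z\to-\infty$. By dominated convergence, $I/F(c)$ tends to $\int_0^\infty(1,1-x)^\top(1,1-x)\,e^{-x}dx$, which is the identity matrix. Also
\[
\nabla F(c)/F(c)\to(1,0)^\top,\qquad S_c\to(1,1)^\top,\qquad\nabla\log\beta=(0,1)^\top .
\]
This gives the limit of $K$. Since $\pi/\pi_H\propto F(c)^\mu\beta^\nu$, it also shows that $F(c)^{1/2}b_{H(s)}$ converges, uniformly in $\omega$, to
\[
\mu\cos\omega+\nu\sin\omega+\tfrac12\cos\omega\,(\cos\omega+\sin\omega)^2-(\cos\omega+\sin\omega).
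\]
The identity $4\sin\omega\cos^2\omega=\sin\omega+\sin3\omega$ completes the proof.
\end{proof}

Let $\bar r=nF(c)$ be the expected number of failures. Letting first $n\to\infty$ and then $F(c)\to0$, the unavoidable leading error is $\phi(z_\alpha)/(4\sqrt{\bar r})$. The complete-data Jeffreys prior $1/(\beta\theta)$ has $(\mu,\nu)=(0,1)$. Taking $\omega=-30^\circ$ shows that its constant is at least $(3+2\sqrt3)/8\approx0.81$, more than three times the optimum.

\section{Conclusions}\label{sec:concl}

Under (A1)--(A3), no lifetime model with two or more parameters has a regular or adaptive prior that is matching for the whole survival curve under generic time censoring. Nor does such a model have a fixed regular prior that is matching for one parameter under all censoring distributions. These conclusions apply to extensions of the Dhillon law with long-term survivors or several failure modes, whenever they satisfy the three conditions. An attainable goal for an overall prior is instead to minimize the largest coverage error. Theorem~\ref{thm:ls} gives the best leading coefficient for log-location-scale models.

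Our results concern one-sided limits. The terms of order $n^{-1/2}$ in Proposition~\ref{prop:cov} cancel in the total coverage of an equal-tailed interval, so simulations of two-sided coverage may not reveal them. The results also do not cover priors that become increasingly rough as $n$ grows; see \cite{duanmu} for the existence of matching priors at a fixed sample size. Whether the bound of Theorem~\ref{thm:overall} holds for such priors remains open.

\appendix

\section{Proof of Proposition~\ref{prop:cov}}\label{app:cov}

The idea of obtaining frequentist expansions by averaging over an auxiliary prior goes back to \cite{stein,woodroofe,bickel}. By a partition of unity, we may assume that $\chi$ is supported in a small closed ball $B_0$, chosen below, around a point $\vt_0$ with $\nabla\psi(\vt_0)\ne0$.

\emph{Localization.} Choose $c$ with $w(c)>0$. For $t\le c$, the statistic
\[
\hat F(t)=\frac1n\sum_{i=1}^n\frac{\delta_i1\{X_i\le t\}}{w(X_i)}
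\]
is an average of bounded independent variables with mean $F(t;\vt)$. By (A1), there are $d$ times in $(0,c]$ at which the vectors $\nabla F(\cdot;\vt_0)$ are linearly independent. Choose an open ball $B$ around $\vt_0$, with closure in $\{\nabla\psi\ne0\}$, on which $\vt$ is a Lipschitz function of these $d$ values of $F$.

By (A3) and the monotonicity of $F$, there are a finite set $\mathcal T\subset(0,c]$ and an $\varepsilon>0$ such that
\[
\max_{t\in\mathcal T}|F(t;\vt)-F(t;\vt_0)|\ge4\varepsilon\qquad\text{for all }\vt\notin B .
\]
Choose $B_0$ so that this maximum is at most $\varepsilon$ on $B_0$.

Take $A_1,\dots,A_N$ as in \eqref{eq:regular}. Let $\mathcal E_n$ be the event that $\max_{\mathcal T}|\hat F-F(\cdot;\vt_0)|\le2\varepsilon$ and that, for some distinct units $i_1,\dots,i_N$, the data show that $T_{i_l}\in A_l$ for all $l$. By Hoeffding's inequality, $P_\vt(\mathcal E_n^c)$ is exponentially small, uniformly on $B_0$. For $\vt\notin B$, take a union bound over $i_1,\dots,i_N$ and apply Hoeffding's inequality to the other units. For some $\varepsilon'>0$ and all large $n$, this gives
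\[
P_\vt(\mathcal E_n)\le2n^Ne^{-\varepsilon'n}\prod_lP_\vt(T\in A_l).
\]
So $\int_{B^c}\pi(\vt)P_\vt(\mathcal E_n)\,d\vt$ is exponentially small. In particular, the posterior $\Pi(\cdot\mid D)$ under $\pi$ is proper for almost all $D\in\mathcal E_n$.

Let $\M$ be the measure $\pi(\vt)\,d\vt\,P_\vt(dD)$ restricted to $\mathcal E_n$, and adjoin two further independent draws $\vt',\vt''$ from $\Pi(\cdot\mid D)$. Its total mass is bounded in $n$. Given $D$, the three parameter values are independent with law $\Pi(\cdot\mid D)$. Let $\M_B$ be the restriction of $\M$ to the set where all three lie in $B$. The discarded mass is exponentially small.

Put $Z=\sqrt n(\vt'-\vt)$. Compare both $F(\cdot;\vt)$ and $F(\cdot;\vt')$ with $\hat F$ at the $d$ chosen times. Exchangeability and the bound $\operatorname{Var}\hat F(t)=O(1/n)$ give
\begin{equation}\label{eq:L2}
\int|Z|^2\,d\M_B=O(1).
\end{equation}

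\emph{An identity for the coverage.} Put $J=1\{\psi(\vt)\le q_\alpha(D)\}-\alpha$, and omit $D$ from $r_n$. The level sets of $\psi$ in $B$ have measure zero, so the definition of $q_\alpha$ gives
\[
\int e^{r_n(\vt)}J\,\Pi(d\vt\mid D)=O\bigl(\Pi(B^c\mid D)\bigr).
\]
Multiply by $\chi(\vt')e^{-r_n(\vt')}$, integrate, and subtract the result from $\int\chi(\vt)J\,d\M$. Up to exponentially small terms,
\[
\int\chi\pi\,(\CP_n-\alpha)\,d\vt=\int\bigl\{\chi(\vt)-\chi(\vt')e^{r_n(\vt)-r_n(\vt')}\bigr\}J\,d\M_B .
\]
The function $Y=\chi\nabla r_n-\nabla\chi$ is bounded and Lipschitz in $\vt$, uniformly in $n$ and $D$. By Taylor's formula and \eqref{eq:L2}, $\sqrt n$ times the right side equals $\int Y(\vt)^\top ZJ\,d\M_B+O(n^{-1/2})$. By \eqref{eq:L2} and the Cauchy--Schwarz inequality, replacing $Y(\vt)$ by $Y(\vt'')$ costs another $O(n^{-1/2})$. Hence
\begin{equation}\label{eq:key}
\sqrt n\int\chi\pi\,(\CP_n-\alpha)\,d\vt=\int_{B_0}\pi(\vt'')\,E_{\vt''}\bigl[1_{\mathcal E_n}Y(\vt'')^\top\Xi_n(D)\bigr]\,d\vt''+o(1),
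\end{equation}
where $\Xi_n(D)=\iint_{B\times B}ZJ\,\Pi(d\vt\mid D)\,\Pi(d\vt'\mid D)$.

\emph{Passage to the limit.} The density of one observation is $h^\delta e^{-H}$. Its square root is continuously differentiable in $\vt$ and its information is continuous, so the model is differentiable in quadratic mean \cite[Lemma~7.6]{vdv}. The information is nonsingular, and $\hat F$ provides uniformly consistent tests on $B$. The Bernstein--von Mises theorem \cite[Theorem~10.1]{vdv} therefore applies to $\pi$ restricted to $B$. It states that, in $P_{\vt''}$-probability, the posterior of $\sqrt n(\vt-\vt'')$ approaches in total variation a normal law with covariance $I_Q(\vt'')^{-1}$ and a centre that is bounded in probability.

We have shown that $\Pi(B^c\mid D)$ is negligible, and $\nabla r_n$ is bounded. So the same normal approximation holds for $\Pi(\cdot\mid D)$ and for the posterior under the adaptive prior, in measure with respect to $\pi(\vt'')\,d\vt''P_{\vt''}(dD)$ on $B_0$. By \eqref{eq:L2}, the conditional second moment of $Z$ on $B\times B$ is bounded in measure. It follows that
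\[
\Xi_n(D)\ \longrightarrow\ E\bigl[(G'-G)\bigl(1\{\nabla\psi^\top G\le z_\alpha\sigma\}-\alpha\bigr)\bigr]=\phi(z_\alpha)\,\eta_\psi(\vt'')
\]
in measure, where $G$ and $G'$ are independent $N(0,I_Q(\vt'')^{-1})$ vectors. Again by \eqref{eq:L2}, $\Xi_n$ is bounded in $L^2$, so the convergence holds in $L^1$. Thus \eqref{eq:key} equals
\[
\phi(z_\alpha)\int\pi\,(\chi\lambda_n-\nabla\chi)^\top\eta_\psi\,d\vt+o(1).
\]
Integration by parts completes the proof. \qed

\section{Regularity of the Dhillon model and its priors}\label{app:dh}

The hazard is positive and analytic. The functions $1-F_0(y)$ and $1+y\{1-F_0(y)\}$ are linearly independent, so (A1) holds. On a compact parameter set and for $t\le c$, the hazard is $O(t^{\beta_0-1})$ for some $\beta_0>0$, and the first two derivatives of $\log h$ are $O(1+\log^2t)$. This gives (A2). The values of $F$ at two times determine $(a,\beta)$ continuously, which gives (A3).

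The priors in Proposition~\ref{prop:dh} are bounded by a multiple of $\beta^{\nu-2}\,da\,d\beta$. Under the latter measure, the marginal density of two log-lifetimes $y_1<y_2$ is
\[
\int_0^\infty\!\!\int_{\R}\beta^{\nu}f_0(a+\beta y_1)f_0(a+\beta y_2)\,da\,d\beta=(y_2-y_1)^{-1-\nu}\int_0^\infty x^\nu g(x)\,dx,
\]
where $g$ is the density of the difference of two independent logistic variables. Since $g$ is bounded and has exponential tails, the last integral is finite for $\nu>-1$. Hence \eqref{eq:regular} holds for any two intervals with disjoint closures contained in $(0,c]$.

\end{document}
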